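# Trust in Bayesian Persuasion over Long Blocks: The Game Value for Noiseless Channels and for Noisy Channels with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender who wants a receiver to accept a claim must make that claim the likeliest explanation of what he observes. Deori and Kulkarni expressed this requirement as *trust constraints* and obtained the Stackelberg game value as a linear program. Their game has one uniformly distributed symbol and a noiseless channel with one signal per symbol. We first extend their formula to every full-support prior and every noiseless channel with at least two signals. We then study blocks from a finite i.i.d. source, with an additive utility for the sender and a receiver who maximizes the probability of recovering the whole block. Our main theorem covers every discrete memoryless channel of positive capacity whose past outputs the sender observes. It gives a single-letter program with four *entropic trust constraints*, whose optimal value bounds the game value at every block length and equals its limit. Observing the outputs is unnecessary if the channel is noiseless, the prior is uniform, or the sender's preferences do not depend on the source. We also identify exactly the channels that, for every source and utility, give the same limit as a noiseless channel of equal capacity.

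## 1. Introduction

Consider a supplier who reports on a consignment to an inspector. The inspector certifies the grade of every item, and his certificate is useful only if it is correct throughout. The supplier is paid item by item according to the certified grades, and she announces beforehand how her reports will be produced. A flattering list of grades gets certified only if no other list explains her report better. She must therefore sometimes be truthful when that list is the real one, and spread her lies thinly when it is not. If her report is short or garbled, her ability to do both changes.

Deori and Kulkarni [1] solved this problem for a single item. Their main theorem [1, Theorem 3.5] identifies the *Stackelberg game value* (SGV) with the value of a linear program (LP). It assumes a uniform prior and a noiseless channel with as many signals as symbols. For a block of $n$ items the corresponding LP has exponential size, and it no longer describes the game when signals are scarce or noisy. Our aim is to characterize the value in these situations.

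### 1.1. Main findings

Theorem 3.1 gives the exact SGV for one symbol, any full-support prior and any noiseless channel with at least two signals. It contains the theorem of [1]. It also shows that the receiver's tie-breaking, which does not affect the value in [1], can matter when signals are scarce.

Our main result is Theorem 4.7. It applies to every finite i.i.d. source, every additive utility and every discrete memoryless channel of positive capacity, provided the sender sees past channel outputs. The SGV converges to the value of a finite-dimensional program that does not depend on $n$. This holds under both pessimistic and optimistic tie-breaking, and neither value exceeds the limit at any $n$.

For a noiseless channel, seeing the outputs gives the sender nothing new. If it carries $R$ nats per source symbol, the limit is the largest expected utility of a pair $(X,\hat X)$ with $X\sim p$ and
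$$
\Big[\mathbb E\log\frac{p(X)}{p(\hat X)}\Big]^+\le\min\{R-I(X;\hat X),\;H(\hat X|X)\}.
$$
The left side measures how much less plausible the claim is than the truth. This deficit must be covered both by spare rate and by randomness in the lie.

Theorem 5.1 determines the noisy channels for which this formula always holds with $R$ equal to the capacity per source symbol. For the other channels, noise can raise or lower the value. Proposition 5.3 shows that feedback is also unnecessary for uniform priors and for source-independent preferences. In the remaining cases without feedback, we prove only the upper bound.

### 1.2. Related work and organization

The commitment model is due to Kamenica and Gentzkow [2]. The closest block result is that of Le Treust and Tomala [3]. Their receiver has an additive payoff, and their limit depends on the channel only through its capacity. The objective of recovering a whole block is not additive, so their theorem does not cover it.

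Deterministic signalling is studied in [4], and block recovery with the receiver as leader in [5, 6]. Persuasion with few signals is studied in [7], and the effect of tie-breaking in [8]. The perturbation used in Theorem 3.1 is familiar from leadership games [9]. In [10], a divergence constraint on the reconstruction is part of the problem statement, whereas our constraints arise from the receiver's best response.

Our construction borrows several coding ideas. Random covering and superposition are standard [11]. The use of fed-back outputs as shared randomness goes back to Ahlswede and Dueck [12], and block-Markov coordination with feedback appears in [13]. We use a confirmation phase like that of Yamamoto and Itoh [14], and a distinguished input word like the special message of [15]. What is new is the set of four constraints, their converse, and a strategy that makes the receiver's own maximization select the intended block.

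Section 2 defines the game and Section 3 treats a single symbol. Section 4 proves the main theorem. Section 5 evaluates it for structured channels, priors and utilities, and Section 6 concludes.

## 2. Problem formulation

### 2.1. Notation

Logarithms are natural, $[K]=\{1,\dots,K\}$ and $a^+=\max\{a,0\}$. We write $H$, $I$ and $D$ for entropy, mutual information and relative entropy. A superscript on a distribution or channel denotes its memoryless extension. The supremum of a program is denoted $\mathrm{OPT}(\cdot)$.

### 2.2. Sender-receiver game

Let $\mathcal X$ have $q\ge2$ symbols, and let $p$ be a full-support distribution on it. Fix a most likely symbol $x^*$ and put $p_{\max}=p(x^*)$. The source produces $\mathbf X\sim p^n$.

The channel $W(z|y)$ has finite input alphabet $\mathcal Y$, finite output alphabet $\mathcal Z$ and capacity $C>0$. Outputs that no input can produce are discarded. For a fixed $\kappa>0$, the channel is used $m=\lfloor\kappa n\rfloor$ times, and we consider only $n$ with $m\ge1$. The channel is *noiseless* if $Z=Y$.

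A sender strategy $\pi$ chooses each input $Y_t$ from $\mathbf X$, private randomness and the past outputs $Z^{t-1}$. It is *feedback-free* if it ignores $Z^{t-1}$. Let $P_\pi(\mathbf z|\mathbf x)$ be the resulting law of $\mathbf Z=Z^m$.

The receiver knows $\pi$ and chooses a kernel $\sigma$ from $\mathbf Z$ to $\hat{\mathbf X}\in\mathcal X^n$ to maximize $\mathbb P(\hat{\mathbf X}=\mathbf X)$. His best responses $\mathscr B(\pi)$ are the kernels supported, for each $\mathbf z$, on the blocks $\mathbf x$ that maximize the *score*
$$
p^n(\mathbf x)P_\pi(\mathbf z|\mathbf x).
$$
Given $\mathscr U:\mathcal X\times\mathcal X\to\mathbb R$, the sender obtains $U(\pi,\sigma)=\frac1n\sum_i\mathbb E\,\mathscr U(\hat X_i,X_i)$. The SGV and its optimistic counterpart are
$$
\mathscr U_n^*=\sup_\pi\min_{\sigma\in\mathscr B(\pi)}U(\pi,\sigma),\qquad
\overline{\mathscr U}_n^*=\sup_\pi\max_{\sigma\in\mathscr B(\pi)}U(\pi,\sigma).
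$$
The game of [1] has $n=m=1$, uniform $p$ and a noiseless channel with $|\mathcal Y|=q$. Payoffs there are $q$ times ours.

For a kernel $\mu$ on $\mathcal X$, let $(X,\hat X)$ have law $p(x)\mu(\hat x|x)$, and put $V(\mu)=\mathbb E\,\mathscr U(\hat X,X)$.

## 3. LP formulation for a single symbol

For a nonempty $\mathcal D\subseteq\mathcal X$, let $\mathbf P_{\mathcal D}$ be the LP that maximizes $V(\mu)$ over kernels from $\mathcal X$ to $\mathcal D$, subject to
$$
p(x)\mu(\hat x|x)\le p(\hat x)\mu(\hat x|\hat x)\qquad(\hat x\in\mathcal D,\ x\ne\hat x).\tag{1}
$$
For uniform $p$, these are the trust constraints of [1].

**Theorem 3.1.** *Let $n=m=1$ and let the channel be noiseless with $|\mathcal Y|\ge2$. Then*
$$
\mathscr U_1^*=\max\{\mathrm{OPT}(\mathbf P_{\mathcal D}):|\mathcal D|\le|\mathcal Y|,\ p(\mathcal D)>p(x)\text{ for all }x\notin\mathcal D\}.
$$
*The same formula with $\ge$ in place of $>$ gives $\overline{\mathscr U}_1^*$.*

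*Proof.* Let $g$ be a deterministic best response to $\pi$, with range $\mathcal D$. Summing the score inequalities over $g^{-1}(\hat x)$ shows that the induced kernel satisfies (1). Summing (1) over $\hat x$ gives $p(x)\le p(\mathcal D)$ for $x\notin\mathcal D$. Some deterministic best response is best for the sender, so this proves the optimistic upper bound.

For the pessimistic upper bound, fix $\pi$. Since $|\mathcal Y|\ge2$, equality of two scores at a given signal defines a proper affine slice of the strategy space. Hence $\pi$ is a limit of strategies $\pi_j$ without ties. Along a subsequence they have the same best response $g$, and $g\in\mathscr B(\pi)$ by continuity. If $x$ lies outside the range $\mathcal D$ of $g$, then
$$
p(x)=\sum_yp(x)\pi_j(y|x)<\sum_yp(g(y))\pi_j(y|g(y))\le p(\mathcal D).
$$
Thus $\mathcal D$ is admissible in the strict formula, and $U(\pi,g)\le\mathrm{OPT}(\mathbf P_{\mathcal D})$.

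Conversely, take an admissible $\mathcal D$ and identify it with a set of signals. Define $\mu_0(x|x)=1$ for $x\in\mathcal D$, and $\mu_0(\hat x|x)=p(\hat x)/p(\mathcal D)$ for $x\notin\mathcal D$. This kernel satisfies (1), so the LP has an optimal solution $\mu$. When the sender plays $\mu$, following the signal is a best response. This proves the optimistic lower bound.

Under the strict condition, $\mu_0$ satisfies (1) strictly. Against $(1-\varepsilon)\mu+\varepsilon\mu_0$, every best response therefore follows the signal. Letting $\varepsilon\downarrow0$ completes the proof. ∎

When $|\mathcal Y|\ge q$, the choice $\mathcal D=\mathcal X$ is optimal in both formulas, which recovers [1, Theorem 3.5]. With fewer signals the values can differ. Take $p=(\frac12,\frac14,\frac14)$ on $\{0,1,2\}$, two signals, and $\mathscr U(\hat x,x)=\mathbf 1\{\hat x\ne0\}-\mathbf 1\{x\ne0\}$. The set $\{1,2\}$ gives $\overline{\mathscr U}_1^*=\frac12$. The strict formula excludes this set and gives $\mathscr U_1^*=\frac14$.

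## 4. Single-letter formulation for the SGV

### 4.1. Entropic trust constraints

The recovered block must outscore both the true block and the block that is most likely a priori. Its prior disadvantages per symbol against these two rivals are
$$
\Delta=\mathbb E\log\frac{p(X)}{p(\hat X)},\qquad \Delta_0=\mathbb E\log\frac{p_{\max}}{p(\hat X)}\ge0.
$$
Evidence from the channel has to make up for both.

**Definition 4.1.** A *configuration* is a tuple $(M,S,Y,Z,B)$ of finite-valued random variables, with $S,Y,B\in\mathcal Y$ and $Z\in\mathcal Z$, such that:

- $S$ is a function of $M$;
- the law of $Z$ given $(M,Y)$ is $W(\cdot|Y)$;
- $W(Z|B)>0$ almost surely.

Its parameters are
$$
\begin{aligned}
A&=I(M;Z|S),& G&=\mathbb E\log W(Z|B)+H(Z|M),\\
J&=I(B;Z|M),& F&=\mathbb E\log W(Z|B)-\mathbb E\log W(Z|S).
\end{aligned}
$$
We allow $F=+\infty$, with the convention $0\cdot\infty=0$.

Here $Y$ is the actual input and $M$ carries the information about the source. The variable $B$ is the input that the recovered block would have used, and $S$ is the input that the most likely block would have used. No restriction is placed on how $B$ depends on $Z$, apart from the third condition.

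The *entropic trust constraints* on a kernel $\mu$ and a configuration are
$$
I(X;\hat X)\le\kappa A,\qquad \kappa J\le H(\hat X|X),\qquad \Delta\le\kappa G,\qquad \Delta_0\le\kappa F.\tag{2}
$$

To *mix* two configurations, choose one at random and record the choice in $M$. We also need a special family $\mathsf E(\alpha,d)$, for $\alpha\in[0,1]$ and $d\in\mathcal Y$. In it, $Y$ achieves capacity, $B=Y$, $S=d$, and $M$ is $Y$ erased independently with probability $\alpha$.

**Lemma 4.1.**

1. *Every configuration has $A\le C$ and $G\le J$.*
2. *Mixing averages $J$, $G$ and $F$, and gives at least the average of $A$.*
3. *$\mathsf E(\alpha,d)$ has $A=(1-\alpha)C$, $J=G=\alpha C$ and $F=C+D(P_Z\|W(\cdot|d))$.*

*Proof.* Data processing gives $A\le I(Y;Z|S)\le C$. Gibbs' inequality gives $G-J=H(Z|B,M)+\mathbb E\log W(Z|B)\le0$. Mixing averages all expectations and all entropies conditioned on $M$. Moreover, $A=H(Z|S)-H(Z|M)$, and $H(Z|S)$ is concave in the joint law. Part 3 follows by substitution. ∎

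We now show that every strategy obeys (2).

**Lemma 4.2.** *For every $n$, every $\pi$ and every deterministic $g\in\mathscr B(\pi)$, some kernel $\mu$ and configuration satisfy (2) with $V(\mu)=U(\pi,g)$.*

*Proof.* Put $\hat{\mathbf X}=g(\mathbf Z)$ and $\mathbf x^*=(x^*,\dots,x^*)$. Let $(X,\hat X)$ be a uniformly chosen coordinate of $(\mathbf X,\hat{\mathbf X})$, and let $\mu$ be its kernel. Then $V(\mu)=U(\pi,g)$. Subadditivity and concavity of conditional entropy give
$$
nI(X;\hat X)\le I(\mathbf X;\hat{\mathbf X}),\qquad H(\hat{\mathbf X}|\mathbf X)\le nH(\hat X|X).\tag{3}
$$
Since $g$ maximizes the score, almost surely
$$
p^n(\hat{\mathbf X})P_\pi(\mathbf Z|\hat{\mathbf X})\ge\max\{p^n(\mathbf X)P_\pi(\mathbf Z|\mathbf X),\ p_{\max}^nP_\pi(\mathbf Z|\mathbf x^*)\}>0.\tag{4}
$$
Here $P_\pi(\mathbf Z|\hat{\mathbf X})$ means the function $P_\pi$ evaluated at these arguments.

*Step 1: a configuration.* Let $\nu_t(\cdot|\mathbf x,z^{t-1})$ be the law of $Y_t$ given $\mathbf X=\mathbf x$ and $Z^{t-1}=z^{t-1}$, chosen arbitrarily on null histories. Then
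$$
P_\pi(\mathbf z|\mathbf x)=\prod_{t=1}^m\sum_y\nu_t(y|\mathbf x,z^{t-1})W(z_t|y).\tag{5}
$$
Given the entire play, draw variables $S_t$ and $B_t$ independently. Let $S_t$ have law $\nu_t(\cdot|\mathbf x^*,Z^{t-1})$, and let $B_t$ have law
$$
\beta_t(b|\hat{\mathbf X},Z^t)=\frac{\nu_t(b|\hat{\mathbf X},Z^{t-1})W(Z_t|b)}{\sum_y\nu_t(y|\hat{\mathbf X},Z^{t-1})W(Z_t|y)}.
$$
The denominator is positive by (4) and (5). For an independent uniform $\tau\in[m]$, set
$$
M=(\tau,\mathbf X,Z^{\tau-1},S_\tau),\qquad(S,Y,Z,B)=(S_\tau,Y_\tau,Z_\tau,B_\tau).
$$
Given $Z^{t-1}$, the variable $S_t$ is independent of the play and of $B_t$. Hence this is a configuration, and
$$
mH(Z|M)=H(\mathbf Z|\mathbf X),\qquad mJ=\sum_tI(B_t;Z_t|\mathbf X,Z^{t-1}).
$$
The same independence and (3) give
$$
mA\ge\sum_tI(\mathbf X;Z_t|Z^{t-1})=I(\mathbf X;\mathbf Z)\ge nI(X;\hat X).\tag{6}
$$

*Step 2: the three likelihoods.* Define $\Gamma=\sum_tI(B_t;Z_t|\hat{\mathbf X},Z^{t-1})$. At $\mathbf x=\hat{\mathbf X}$, the $t$-th factor of (5) equals
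$$
W(Z_t|B_t)\,\frac{\nu_t(B_t|\hat{\mathbf X},Z^{t-1})}{\beta_t(B_t|\hat{\mathbf X},Z^t)}.
$$
The expected logarithm of the denominator is $-H(B_t|\hat{\mathbf X},Z^t)$. That of the numerator is at most $-H(B_t|\hat{\mathbf X},Z^{t-1})$, by Gibbs' inequality. Therefore
$$
\mathbb E\log P_\pi(\mathbf Z|\hat{\mathbf X})\le m\,\mathbb E\log W(Z|B)-\Gamma.
$$
Next, $\mathbb E\log P_\pi(\mathbf Z|\mathbf X)=-mH(Z|M)$. Jensen's inequality in each factor of (5) gives $\mathbb E\log P_\pi(\mathbf Z|\mathbf x^*)\ge m\,\mathbb E\log W(Z|S)$. Taking expected logarithms in (4), we obtain
$$
n\Delta\le mG-\Gamma,\qquad n\Delta_0\le mF-\Gamma.\tag{7}
$$

Given $(\hat{\mathbf X},Z^t)$, the variable $B_t$ is independent of $\mathbf X$. Hence $I(B_t;Z_t|\mathbf X,\hat{\mathbf X},Z^{t-1})\le I(B_t;Z_t|\hat{\mathbf X},Z^{t-1})$. The chain rule and (3) now give
$$
mJ\le\sum_tI(\hat{\mathbf X};Z_t|\mathbf X,Z^{t-1})+\Gamma\le nH(\hat X|X)+\Gamma.\tag{8}
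$$

*Step 3: removing $\Gamma$.* Form a second configuration by replacing $M$ with $(M,Y)$ and $B$ with $Y$. Since $H(Z|M)\ge H(Z|Y)$ and $G\le J$, its parameters satisfy
$$
\tilde A\ge A,\qquad\tilde J=0,\qquad\tilde G=0\ge G-J,\qquad\tilde F\ge F-G\ge F-J.
$$
Choose $\theta\in[0,1]$ with $\theta mJ=\min\{\Gamma,mJ\}$, and mix in the second configuration with weight $\theta$. This does not decrease $A$. It replaces $mJ$ by $(mJ-\Gamma)^+$, and lowers each of $mG$ and $mF$ by at most $\Gamma$. By (6)–(8), the mixture satisfies (2) with $m/n$ in place of $\kappa$.

Finally, a configuration in which $M=S=Y=B$ is constant has all four parameters equal to zero. Mixing it in with weight $1-m/(\kappa n)$ gives (2). ∎

### 4.2. A program with entropic trust constraints

Consider the program
$$
\mathbf T(\mathscr U):\qquad\text{maximize }V(\mu)\text{ over kernels and configurations satisfying (2).}
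$$
It is finite-dimensional. For each value of $S$, it suffices to preserve the averages over $M$ of the law of $Z$, its entropy, the mutual information of $B$ and $Z$, and the mean of $\log W(Z|B)$. These are $|\mathcal Z|+2$ real numbers. By Carathéodory's theorem, $M$ needs at most $|\mathcal Y|(|\mathcal Z|+3)$ values.

Call a feasible point *strict* if all four inequalities are strict and all entries of $\mu$ are positive.

**Lemma 4.3.** *$\mathrm{OPT}(\mathbf T(\mathscr U))$ is the supremum of $V(\mu)$ over strict points.*

*Proof.* Let $\hat X$ be independent of $X$, with law $(1-\eta)\delta_{x^*}+\eta p$. Then $\Delta\le0$, and $\Delta_0=\eta(H(p)+\log p_{\max})<\kappa C$ for small $\eta>0$. Choose $\alpha\in(0,1)$ with $\kappa\alpha C<H(\hat X)$. Together with any $\mathsf E(\alpha,d)$, this kernel is a strict point.

As functions of $\mu$, the quantity $I(X;\hat X)$ is convex, $H(\hat X|X)$ is concave, and $V,\Delta,\Delta_0$ are affine. By Lemma 4.1, mixing any feasible point with a small positive weight of this strict point gives a strict point of nearby value. ∎

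We next construct two codes. For rates $\rho_1,\rho_2>0$ and a length $k$, put $K_1=\lceil e^{k\rho_1}\rceil$ and $K_2=\lceil e^{k\rho_2}\rceil$. Say that $\hat u\in\mathcal X^k$ *matches* $u\in\mathcal X^k$ if their joint empirical distribution is within $k^{-1/3}$ of $p(x)\mu(\hat x|x)$ in every entry.

**Lemma 4.4.** *Let $\mu$ have positive entries, with $\rho_1>I(X;\hat X)$ and $\rho_1+\rho_2<H(\hat X)$. For large $k$ there are sets $\mathcal G_k\subseteq\mathcal X^k$ with $p^k(\mathcal G_k)\to1$, and injections $c:[K_2]\times[K_1]\to\mathcal X^k$, such that:*

1. *every $c(i,j)$ matches some word;*
2. *for every $u\in\mathcal G_k$ and every $i$, some $c(i,j)$ matches $u$.*

*Proof.* Let $\mathcal T_u$ be the set of words matching $u$. Put $\mathcal T=\bigcup_u\mathcal T_u$ and $\mathcal G_k=\{u:\mu^k(\mathcal T_u|u)\ge\frac12\}$. By Chebyshev's inequality, an i.i.d. pair is matched with probability tending to one. Hence $p^k(\mathcal G_k)\to1$ and $P_{\hat X}^k(\mathcal T)\to1$.

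Uniformly over matched pairs, $P_{\hat X}^k(\hat u)=e^{-kH(\hat X)+o(k)}$ and $\mu^k(\hat u|u)=e^{-kH(\hat X|X)+o(k)}$. It follows that
$$
|\mathcal T|=e^{kH(\hat X)+o(k)},\qquad|\mathcal T_u|\ge e^{kH(\hat X|X)-o(k)}\quad(u\in\mathcal G_k).
$$
For large $k$ we have $K_1K_2\le|\mathcal T|$, so we may choose a uniformly random injection $c$ into $\mathcal T$. For $u\in\mathcal G_k$, a given row $c(i,\cdot)$ misses $\mathcal T_u$ with probability at most
$$
(1-|\mathcal T_u|/|\mathcal T|)^{K_1}\le\exp\big(-e^{k(\rho_1-I(X;\hat X))-o(k)}\big).
$$
A union bound over at most $q^kK_2$ pairs $(u,i)$ completes the proof. ∎

**Lemma 4.5.** *Fix a configuration and write $Q=P_{Z|M}$. Let $\kappa'>0$, $\rho_1<\kappa'A$, $\rho_2>\kappa'J$ and $l=\lfloor\kappa'k\rfloor$. Fix real numbers $G'<G$, $F'<F$ and $w>-\mathbb E\log W(Z|B)$.*

*There are length-$l$ words $a_j$ over the alphabet of $M$, and words $s,b_{j,i}\in\mathcal Y^l$, for $j\in[K_1]$ and $i\in[K_2]$, with the following property. With probability $1-o(1)$ as $k\to\infty$, uniformly in $j$, a word $z\sim Q^l(\cdot|a_j)$ satisfies*
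$$
Q^l(z|a_j)>Q^l(z|a_{j'})\quad\text{for all }j'\ne j,\tag{9}
$$
$$
\max_iW^l(z|b_{j,i})\ge\max\{e^{lG'}Q^l(z|a_j),\ e^{lF'}W^l(z|s),\ e^{-lw}\}.\tag{10}
$$

*Proof.* Draw $s\sim P_S^l$. Given $s$, draw $2K_1$ independent words $a_j\sim P_{M|S}^l(\cdot|s)$. Given these, draw independent words $b_{j,i}\sim P_{B|M}^l(\cdot|a_j)$.

Fix $j$ and draw $z\sim Q^l(\cdot|a_j)$. The coordinates of $(s,a_j,z)$ are i.i.d. copies of $(S,M,Z)$. Thus the logarithms of $Q^l(z|a_j)$, $P_{Z|S}^l(z|s)$ and $W^l(z|s)$, divided by $l$, converge in probability to $-H(Z|M)$, $-H(Z|S)$ and $\mathbb E\log W(Z|S)$. The last limit may be $-\infty$.

Given $(s,a_j,z)$, each $Q^l(z|a_{j'})$ with $j'\ne j$ has mean $P_{Z|S}^l(z|s)$. By Markov's inequality, (9) fails with conditional probability at most $2K_1P_{Z|S}^l(z|s)/Q^l(z|a_j)$. This tends to zero in probability because $\rho_1<\kappa'A$.

Given $a_j$, the words $b_{j,i}$ are independent of each other and of $z$, and $\lim l^{-1}\log K_2>I(B;Z|M)$. Under these conditions the covering lemma [11, Lemma 3.3] states the following. For every small $\varepsilon>0$, with probability tending to one, some triple $(a_j,z,b_{j,i})$ has all its empirical frequencies within a factor $1\pm\varepsilon$ of $P_{MZB}$. For that $i$,
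$$
l^{-1}\log W^l(z|b_{j,i})\ge(1+\varepsilon)\,\mathbb E\log W(Z|B).
$$
For small enough $\varepsilon$, this gives (10) with probability tending to one.

Choose a realization of the words whose failure probability, averaged over $j$, is $o(1)$. Keep the $K_1$ indices with the smallest failure probabilities. Each has at most twice the average, and deleting the others cannot invalidate (9) or (10). ∎

We can now construct the sender's strategy. Each block that she wants recovered occasionally sends a signal of its own, and we then call it a *witness*. These events are too rare to affect her payoff directly, but they determine the receiver's choice.

**Lemma 4.6.** *For every strict point, $\liminf_n\mathscr U_n^*\ge V(\mu)$.*

*Proof.* *Step 1: parameters.* By strictness, choose $0<\kappa'<\kappa$ and real numbers $G'<G$, $F'<F$ with
$$
I(X;\hat X)<\kappa'A,\qquad\Delta<\kappa'G',\qquad\Delta_0<\kappa'F'.
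$$
In particular $F'>0$. Since $I(X;\hat X)+\kappa'J<H(\hat X)$, we can choose $\rho_1,\rho_2$ satisfying the hypotheses of both Lemmas 4.4 and 4.5. Fix $w$ as in Lemma 4.5.

As $C>0$, there are inputs $y_0,y_1$ and a real number $\gamma$ with
$$
0<\gamma<(\kappa-\kappa')\,D(W(\cdot|y_1)\|W(\cdot|y_0)).
$$
Put $\kappa_N=\kappa'N/(N+1)$, and fix any $N$ large enough that
$$
\Delta<\kappa_NG',\qquad\Delta_0<\kappa_NF',\qquad\frac{\kappa'w}{N+1}<\gamma.\tag{11}
$$
Take the codes of the two lemmas with $k=\lfloor n/(N+1)\rfloor$, and let $n\to\infty$.

Split a source block into $N+1$ segments of length $k$ and a remainder of length at most $N$. Call the block *typical* if all its segments lie in $\mathcal G_k$. Split the channel uses into $N$ rounds of length $l$ and a closing phase. Then $Nl=\kappa_Nn+O(1)$, and the closing phase has length at least $(\kappa-\kappa')n-1$.

*Step 2: the strategy.* The *reading* of a round with output $z$ is the pair $(j,i)$ in which $j$ maximizes $Q^l(z|a_j)$ and then $i$ maximizes $W^l(z|b_{j,i})$. Ties go to the least index. Through feedback, the sender knows the readings of all completed rounds.

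To each label $\lambda=(j_1,i_1,\dots,j_N,i_N)$ associate the block
$$
\mathbf x_\lambda=c(1,j_1)\,c(i_1,j_2)\cdots c(i_{N-1},j_N)\,c(i_N,1),
$$
padded to length $n$ with $x^*$. Distinct labels give distinct blocks because $c$ is injective.

If the source equals some $\mathbf x_\lambda$, the sender takes the role of witness with probability $1/n$. Whenever she is not a witness, she bluffs if her block is typical and hides if it is not.

- **Witness with label $\lambda$.** In round $r$ she sends $b_{j_r,i_r}$ if all earlier readings agree with $\lambda$, and $s$ otherwise. In the closing phase she repeats $y_1$ if all $N$ readings agree with $\lambda$, and $y_0$ otherwise.
- **Bluffing.** In round $r$, let $i$ be the second entry of the previous reading, with $i=1$ in the first round. She takes the least $j$ for which $c(i,j)$ matches her $r$-th segment, and draws her input from $P_{Y|M}^l(\cdot|a_j)$. The output then has law $Q^l(\cdot|a_j)$. She closes with $y_1$.
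- **Hiding.** She sends $s$ in every round and closes with $y_1$.

*Step 3: the receiver's response.* Let $L_0$ and $L_1$ be the likelihoods of the closing output under repeated $y_0$ and repeated $y_1$. Let $\mathcal E$ be the event that:

- the sender bluffs;
- (9) and (10) hold in every round for the index $j$ she used;
- $L_1>0$ and $L_0\le e^{-\gamma n}L_1$.

Lemmas 4.4 and 4.5 and the law of large numbers give $\mathbb P(\mathcal E)\to1$.

Fix an outcome in $\mathcal E$. Let $z_1,\dots,z_N$ be the outputs of the rounds and $\lambda$ their sequence of readings. By (9), each $j_r$ is the index that the sender used. Put
$$
\Lambda=L_1\prod_{r=1}^NW^l(z_r|b_{j_r,i_r})>0.
$$
The score of any block is a sum of at most two terms, one for each role it can take. The witness term of $\mathbf x_\lambda$ is $\frac1np^n(\mathbf x_\lambda)\Lambda$. We compare every other term with it.

By Lemma 4.4, every labelled block has prior probability $e^{n\mathbb E\log p(\hat X)+o(n)}$, and every typical block has prior probability $e^{-nH(p)+o(n)}$. These estimates are uniform.

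**Case 1: a bluffing term.** Its likelihood is $L_1\prod_rQ^l(z_r|a_{j'_r})$ for some indices $j'_r$. By (9) and (10), this is at most $e^{-NlG'}\Lambda$. The ratio to the witness term is at most $\exp(n\Delta-NlG'+o(n))$.

**Case 2: a hiding term.** Its prior probability is at most $p_{\max}^n$. By (10), its likelihood is at most $e^{-NlF'}\Lambda$. The ratio is at most $\exp(n\Delta_0-NlF'+o(n))$.

**Case 3: a witness with another label.** Let $r$ be the first round in which its label differs from $\lambda$. Before round $r$, its likelihood factors equal those of $\Lambda$. In round $r$ its factor is at most $1$, hence at most $e^{lw}$ times that of $\Lambda$. In later rounds it sends $s$, so its factors are no larger than those of $\Lambda$, by (10) and $F'>0$. Its closing factor is $L_0$. The ratio is at most $\exp(lw-\gamma n+o(n))$.

By (11), all three bounds tend to zero. For large $n$, therefore, $\mathbf x_\lambda$ is the unique maximizer of the score on $\mathcal E$.

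*Step 4: the payoff.* On $\mathcal E$, the first $N$ segments of $\mathbf x_\lambda$ match those of the source. Hence every best response gives the sender at least
$$
V(\mu)-\frac{2\|\mathscr U\|_\infty}{N+1}-o(1).
$$
Since $N$ can be arbitrarily large, the lemma follows. ∎

Our main theorem combines these lemmas.

**Theorem 4.7.** *Let $p$ be a full-support prior, $\mathscr U$ any utility, $W$ a discrete memoryless channel of positive capacity, and $\kappa>0$. Suppose the sender observes past channel outputs. Then*
$$
\mathscr U_n^*\le\overline{\mathscr U}_n^*\le\mathrm{OPT}(\mathbf T(\mathscr U))\qquad\text{for every }n\ge1/\kappa,
$$
*and*
$$
\lim_{n\to\infty}\mathscr U_n^*=\lim_{n\to\infty}\overline{\mathscr U}_n^*=\mathrm{OPT}(\mathbf T(\mathscr U)).
$$

*Proof.* For each $\pi$, some deterministic best response is best for the sender. Lemma 4.2 therefore gives the upper bound. Lemmas 4.3 and 4.6 give the matching lower limit. ∎

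## 5. SGV for structured channels, priors and utilities

### 5.1. Noiseless channels and the role of capacity

Define
$$
\Phi(R)=\max\big\{V(\mu):\Delta^+\le\min\{R-I(X;\hat X),\,H(\hat X|X)\}\big\}
$$
and
$$
C^\dagger=\max_{P_Y}\Big\{H(Z)+\mathbb E\log\max_yW(Z|y)\Big\},
$$
where $Z$ is the output for input law $P_Y$. Since $I(Y;Z)=H(Z)+\mathbb E\log W(Z|Y)$, we have $C^\dagger\ge C$. Equality holds for noiseless channels and erasure channels.

**Theorem 5.1.** *Fix $\kappa>0$ and $W$ with $C>0$. Then $\mathrm{OPT}(\mathbf T(\mathscr U))=\Phi(\kappa C)$ for every source and utility if and only if $C^\dagger=C$.*

*If $C^\dagger>C$ and $W$ has a zero entry, some source and utility give a value above $\Phi(\kappa C)$. If $W$ has no zero entry, some source and utility give a value below it.*

*Proof.* Every configuration satisfies
$$
A+G=H(Z|S)+\mathbb E\log W(Z|B)\le C^\dagger.\tag{12}
$$
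Suppose $C^\dagger=C$. By (2), (12) and Lemma 4.1, every feasible point has
$$
I(X;\hat X)+\Delta^+\le\kappa C,\qquad\Delta\le\kappa G\le\kappa J\le H(\hat X|X).
$$
Its kernel is thus feasible for $\Phi(\kappa C)$.

For the reverse inequality, take a capacity-achieving $P_Y$. The equality $C^\dagger=C$ forces $W(Z|Y)=\max_yW(Z|y)$ almost surely. So the rows of $W$ in the support of $P_Y$ agree wherever both are positive. Two of them differ, because $C>0$. Hence $W(z|d)=0<P_Z(z)$ for some $d$ and $z$, and $\mathsf E(\alpha,d)$ has $F=\infty$. Any kernel feasible for $\Phi(\kappa C)$ then satisfies (2) with this configuration and $\alpha=\Delta^+/(\kappa C)$.

For the remaining claims, take $\mathcal X=\{0,\dots,K\}$ and
$$
p(0)=\tfrac12,\qquad p(x)=\tfrac1{2K}\ \ (x\ne0),\qquad\mathscr U(\hat x,x)=\mathbf 1\{\hat x\ne0\}-\mathbf 1\{x\ne0\}.\tag{13}
$$
Every kernel has $\Delta=V(\mu)\log K$ and $\Delta_0=(V(\mu)+\frac12)\log K$. For $v\in[0,\frac12]$, let $\mu_v$ ignore $X$, spread mass $\frac12+v$ evenly over the nonzero symbols, and put the rest on $0$. It has
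$$
V(\mu_v)=v,\qquad I(X;\hat X)=0,\qquad H(\hat X|X)\ge\tfrac12\log K.
$$
Consequently $\Phi(\kappa C)=\kappa C/\log K$ for large $K$.

**Case 1: $C^\dagger>C$ and row $d$ of $W$ has a zero.** Take $M$ constant and $S=d$, and let $B$ maximize $W(Z|\cdot)$. By continuity, some full-support $P_Y$ gives $G>C$. This configuration has $F=\infty$ and $J\le\log|\mathcal Y|$. For large $K$ it is feasible together with $\mu_v$, where $v=\kappa G/\log K>\Phi(\kappa C)$.

**Case 2: every entry of $W$ is at least some $\omega>0$.** Every configuration has $F\le\log(1/\omega)$. The last constraint of (2) gives
$$
V(\mu)\le\frac{\kappa\log(1/\omega)}{\log K}-\frac12.
$$
For large $K$ this is negative, and so it is below $\Phi(\kappa C)$. ∎

**Corollary 5.2.** *For a noiseless channel, $\mathscr U_n^*\to\Phi(\kappa\log|\mathcal Y|)$. If $\kappa\log|\mathcal Y|\ge\log q$, this limit equals*
$$
\max\Big\{V(\mu):\sum_xp(x)D(\mu(\cdot|x)\|p)\le H(p)\Big\}.\tag{14}
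$$

*Proof.* Here $C^\dagger=C=\log|\mathcal Y|$, so Theorems 4.7 and 5.1 give the limit. If $R\ge\log q$, then $R-I(X;\hat X)\ge H(\hat X|X)$, and the constraint defining $\Phi(R)$ becomes $\Delta\le H(\hat X|X)$. The sum in (14) equals $\Delta+H(p)-H(\hat X|X)$. ∎

#### 5.1.1. Illustrative examples

*Example 5.1.* Let $\mathcal X=\{0,1\}$, $p(1)=0.1$ and $\mathscr U(\hat x,x)=\hat x-x$, with one noiseless bit per symbol. For one symbol, Theorem 3.1 shows that the sender can have a $1$ recovered with probability approaching $0.2$, and no more. For long blocks, convexity lets us take $\mu(1|x)=r$ for both $x$ in (14). The largest feasible $r$ solves $D(\mathrm{Ber}(r)\|p)=H(p)$, so $r\approx0.41$. Coding over blocks about doubles the fraction of favourable recoveries.

*Example 5.2.* Take the binary channel with $W(0|0)=1$ and $W(0|1)=\frac12$. It has $C=\log\frac54$. It also has $C^\dagger=\log\frac32$, attained at $P_Y(1)=\frac23$. For the game (13) with large $K$, Case 1 and (12) show that the limit is exactly $\kappa\log(3/2)/\log K$. A noiseless channel with the same capacity per source symbol gives only $\kappa\log(5/4)/\log K$.

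### 5.2. Persuasion without feedback

**Proposition 5.3.** *Theorem 4.7 remains true for feedback-free strategies in each of the following cases:*

1. *the channel is noiseless;*
2. *$p$ is uniform, in which case the limit is $\max\{V(\mu):I(X;\hat X)\le\kappa C\}$;*
3. *the sender's preferences are source-independent, meaning that $\mathscr U(\hat x,x)=f(\hat x)+h(x)$.*

*Proof.* Restricting the sender preserves the upper bound, so only the lower limit needs proof. In case 1 she already knows the outputs, since they equal her inputs.

In case 2, the stated maximum is at least $\mathrm{OPT}(\mathbf T(\mathscr U))$ because $A\le C$. By mixing with the uniform kernel, it suffices to achieve $V(\mu)$ when $\mu$ is positive and $I(X;\hat X)<\kappa C$. Choose
$$
I(X;\hat X)<\rho_1<\min\{\kappa C,H(\hat X)\}
$$
and a small $\rho_2>0$. Apply Lemmas 4.4 and 4.5 with $k=n$, $\kappa'=\kappa$ and $\mathsf E(0,d)$. The $a_j$ are then input words, and $Q=W$.

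The block $c(1,j)$ always sends $a_j$. Every other block selects an index $j$, such that $c(1,j)$ matches it whenever this is possible. It sends $a_j$ with probability $1-1/n$, and a uniformly chosen codeword otherwise.

If the output satisfies (9) for $j$, then $c(1,j)$ has the strictly largest score. Indeed, all blocks have the same prior probability, and every other block gives positive weight to a less likely codeword. The words $c(1,j)$ have total prior probability $K_1q^{-n}\to0$. Hence the recovered block matches the source with probability tending to one.

In case 3, take a strict point and apply both lemmas with $k=n$ and $\kappa'=\kappa$. Choose the rates and $G',F'$ as in Step 1 of Lemma 4.6, so that $\Delta<\kappa G'$ and $\Delta_0<\kappa F'$. With probability $1/n$, the block $c(i,1)$ sends $b_{1,i}$. In all other events, blocks in $\mathcal G_n$ draw their input from $P_{Y|M}^m(\cdot|a_1)$, and the remaining blocks send $s$.

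With probability tending to one, the output satisfies (10) for $j=1$. As in Cases 1 and 2 of Lemma 4.6, the largest witness term then exceeds the score of every block outside $\{c(i,1):i\in[K_2]\}$. Every best response therefore returns a block from this set. Its empirical distribution tends to the law of $\hat X$, so the payoff tends to $\mathbb Ef(\hat X)+\mathbb Eh(X)=V(\mu)$. Lemma 4.3 completes the proof. ∎

The utility in (13) falls under case 3. Thus both departures from the capacity formula in Theorem 5.1 also occur without feedback.

## 6. Conclusion

For a single symbol and a noiseless channel, trust is a family of linear inequalities, together with a condition on the recovered symbols when signals are scarce. For long i.i.d. blocks it reduces to four entropic inequalities. These determine the limiting SGV for every discrete memoryless channel of positive capacity with feedback, and without feedback in the three cases of Proposition 5.3. The feedback-free value remains open when the channel, prior and utility are all unrestricted. Theorem 4.7 bounds it from above.
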